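# Packing densities of products and the Shannon capacity of convex bodies

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $\delta(A)$ be the translative packing density of a centrally symmetric convex body $A$. The number $\Theta(A)=\lim\delta(A^k)^{1/k}$ is the analogue of the Shannon capacity of a graph. We prove that $\delta(A\times B)=\delta(A)\delta(B)$ holds for all such bodies $B$, of all dimensions, if and only if $A$ tiles space by translations. In every sufficiently high dimension $n$ there is a symmetric convex polytope $A$ with $\delta(A)$ exponentially small and $\delta(A\times A)\ge n^{-3}\delta(A)$. For every $\varepsilon>0$ there is a symmetric convex polytope, of dimension depending on $\varepsilon$, whose Delsarte bound is less than $\varepsilon$, while its capacity and its Lovász bound exceed $1-\varepsilon$.

KEY WORDS & PHRASES: *packing density, Cartesian product, Shannon capacity, linear programming bound, lattice packing, binary codes.*

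## 1. INTRODUCTION

Shannon observed that a product of graphs may have a larger independent set than any product of independent sets. This paper asks whether a Cartesian product of convex bodies can likewise be packed more densely than by a product of packings. It can, and the gain may be almost as large as the trivial upper bound allows. Delsarte's bound does not limit it.

We begin with the background for graphs and for bodies. (A *body* is a compact convex set in some $\mathbb R^n$, symmetric about the origin and with nonempty interior. All packings and tilings are by translates.)

*Products of graphs* (Shannon [18], Lovász [12], Schrijver [17]). Let $\alpha(G)$ be the independence number of $G$. Let $G\cdot H$ be the normal product, in which distinct pairs are adjacent when they are equal or adjacent in each coordinate. The capacity $\Theta(G)=\lim\alpha(G^k)^{1/k}$, Lovász's bound $\theta(G)$, and Schrijver's extension $\theta'(G)$ of Delsarte's bound satisfy

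$$\alpha(G)\le\theta'(G)\le\theta(G),\qquad \alpha(G)\le\Theta(G)\le\theta(G).\tag{1}$$

Moreover, $\theta(G)$ is at most the number of cliques needed to cover the vertices. By [17, theorem 2],

(2) $\theta'(G)$ is the minimum of the largest eigenvalue of a symmetric matrix whose $(x,y)$-entry is at least 1 whenever $x$ and $y$ are equal or non-adjacent.

Rosenfeld [15] characterized the graphs $G$ with $\alpha(G\cdot H)=\alpha(G)\alpha(H)$ for all $H$ (cf. Hales [9]). Ramsey colourings give large violations of this equality (Erdős, McEliece & Taylor [6], Alon & Orlitsky [1]). Sason [16] gave a graph with $\theta'(G)<\Theta(G)$.

*Products of bodies.* The translates $A+x$ $(x\in X)$ form a packing if no difference of distinct points of $X$ lies in the interior of $2A$. Let $\delta(A)$ be the greatest density of a packing, and $\delta_L(A)$ the greatest density when $X$ is a lattice. Products of packings are packings, and so are almost all sections of a packing of $A\times B$ parallel to one factor. Hence

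$$\delta(A)\delta(B)\le\delta(A\times B)\le\min\{\delta(A),\delta(B)\}.\tag{3}$$

We define the *capacity* of $A$ by

$$\Theta(A)=\sup_k\delta(A^k)^{1/k}=\lim_{k\to\infty}\delta(A^k)^{1/k}.\tag{4}$$

Consider a channel with inputs in a cube and additive noise uniform on $A$. As the cube grows, the difference between its ordinary and zero-error capacities tends to $-\log\Theta(A)$.

The Delsarte bound of a body (Cohn & Elkies [4]) is

$$\theta'(A)=\inf_f\ \operatorname{vol}(A)\,f(0)\Big/\!\int f,\tag{5}$$

where $f$ ranges over the real, continuous, integrable, positive definite functions with $\int f>0$ and $f\le0$ outside the interior of $2A$. Requiring $f=0$ there gives the Lovász bound $\theta(A)$, whose determination is known as Turán's problem. Taking products of functions shows that $\theta(A\times B)\le\theta(A)\theta(B)$. So, as in (1),

$$\delta(A)\le\theta'(A)\le\theta(A)\le1,\qquad \delta(A)\le\Theta(A)\le\theta(A).\tag{6}$$

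Kolountzakis, Lev & Matolcsi [11] proved that $\theta'(A)<1$ unless $A$ tiles.

For lattice packings, Chalk & Rogers [3] proved that a cylinder over a plane convex body has the same density as its base. Rogers [14] showed that the corresponding statement on critical determinants fails for a non-convex base. We know of no earlier example of convex bodies with strict inequality on the left of (3). The examples for graphs do not carry over directly. Convexity adds many unwanted differences, and one needs a good upper bound for all packings of the resulting body.

We show that both difficulties can be overcome. For every graph $G$ there is a polytope $B$ such that $\delta(B)/\operatorname{vol}(B)$ lies between $\alpha(G)$ and $\alpha(G)+10$, and independent sets in products of graphs give packings of the products of their polytopes (theorem 3). Polytopes of this kind yield the following results.

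(7) For every body $A$, $\ \sup_B\delta(A\times B)/\delta(B)=1$, where $B$ ranges over bodies of all dimensions. So only tiles satisfy the product law with every $B$ (theorem 4).

(8) In all high dimensions $n$ there is a body $A$ with $\delta(A)$ exponentially small and $\delta_L(A^2)\ge n^{-3}\delta(A)$ (theorem 5).

(9) For fixed $\varepsilon>0$, in all high dimensions there is a body $A$ with $\delta(A)$ exponentially small and $\delta_L(A^k)\ge\delta(A)^{1+\varepsilon k}$ for all $k$ (theorem 7).

(10) For every $\varepsilon>0$ there is a body $A$, of dimension depending on $\varepsilon$, with $\theta'(A)<\varepsilon$ and $\Theta(A)>1-\varepsilon$ (theorem 9).

Several ingredients are classical. The packings come from binary codes by Construction A (see [5]). The upper bounds combine Blichfeldt's method [2] with Plotkin's count [13]. The linking of consecutive factors in (24) is modelled on Gargano, Körner & Vaccaro [7]. The starting point for (10) is Best's graph with $\theta'<\theta$, recorded in [17].

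## 2. PACKING DENSITIES OF PRODUCTS AND THE SHANNON CAPACITY OF CONVEX BODIES

We shall often use Hoeffding's inequality [10]. If $Z$ is a sum of at most $n$ independent variables, each confined to an interval of length $\ell$, then for $h>0$

$$\Pr(Z-\mathbb EZ\ge h)\le\exp(-2h^2/(n\ell^2)).\tag{11}$$

A word $c\in\mathbb F_2^n$ is identified with its support, and $|c|$ is its weight. Let $S$ be a set of nonzero vectors in a binary vector space. An *$S$-clique* is a set in which every sum of two distinct elements belongs to $S$. The largest size of an $S$-clique is denoted by $\omega(S)$.

For $S\subset\mathbb F_2^n\setminus\{0\}$ define the polytope

$$P(S)=\Big\{y\in[-\tfrac12,\tfrac12]^n\ \Big|\ \sum_{i\in c}|y_i|\le\tfrac14|c|\ \text{ for all }c\in S\Big\}.\tag{12}$$

It is a body. A point of $\frac12c+\mathbb Z^n$ has all its coordinates in $c$ of absolute value at least $\frac12$. Therefore

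(13) the interior of $2P(S)$ contains no nonzero point of $\mathbb Z^n$, and no point of $\frac12c+\mathbb Z^n$ with $c\in S$.

Let $Y$ be a set of $k$-tuples of words such that any distinct $y,y'\in Y$ have $y_t+y'_t\in S_t$ for some $t$. By (13), the integer translates of $\frac12Y$ are the centres of a packing. Thus

$$\delta(P(S_1)\times\dots\times P(S_k))\ge|Y|\prod_{t=1}^k\operatorname{vol}P(S_t).\tag{14}$$

If $Y$ is a linear space, (14) holds for $\delta_L$.

Putting $t_i=1-4|y_i|$, we find

$$\operatorname{vol}P(S)=\Pr\Big(\sum_{i\in c}t_i\ge0\text{ for all }c\in S\Big),\tag{15}$$

where the $t_i$ are independent and uniform on $[-1,1]$. If $S$ is contained in a linear code $C$, then

$$\operatorname{vol}P(S)\ge1/|C|.\tag{16}$$

Indeed, some $c\in C$ minimizes $\sum_{i\in c}t_i$. Reversing the signs of the $t_i$ with $i\in c$ shows that $c$ is a minimizer with the same probability as $0$.

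For the upper bounds we use a large subset of the cube. Let $0<\eta<\frac12$ and $\beta=\eta/8$. Let $T$ consist of the points $y\in(-\frac12,\frac12)^n$ with no zero coordinate such that

$$|\{i\mid |y_i|\le\beta\}|\le3\beta n,\qquad \sum_{i\in c}|y_i|\le\tfrac14|c|+2\beta^2n\quad(c\in S).\tag{17}$$

By (11), each of these conditions fails on a part of the cube of volume at most $\exp(-32\beta^4n)$. So

$$\operatorname{vol}T\ge1-(|S|+1)\exp(-\eta^4n/128).\tag{18}$$

Let $\sigma(y)\in\mathbb F_2^n$ be the set of negative coordinates of $y$. Then

(19) if $y,y'\in T$ and $y-y'$ is not interior to $2P(S)$, some $c\in S$ satisfies $|c\setminus(\sigma(y)+\sigma(y'))|\le\eta n$.

To see this, note that $|y_i-y_i'|<1$ for all $i$. Hence $\sum_{i\in c}|y_i-y'_i|\ge\frac12|c|$ for some $c\in S$. Let $U$ be the set of $i\in c$ for which $y_i$ and $y_i'$ have the same sign, and put $m_i=\min\{|y_i|,|y'_i|\}$. Then

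$$\tfrac12|c|\le\sum_{i\in c}(|y_i|+|y'_i|)-2\sum_{i\in U}m_i\le\tfrac12|c|+4\beta^2n-2\sum_{i\in U}m_i .$$

So at most $2\beta n$ indices in $U$ have $m_i>\beta$. By (17), at most $6\beta n$ have $m_i\le\beta$. This gives $|U|\le\eta n$, as required.

**THEOREM 1.** *Let $0<24\eta<\gamma\le\frac12$. Let $C\subset\mathbb F_2^n$ be a linear code whose nonzero weights lie between $\gamma n$ and $(\frac12+\eta)n$. Let $S\subset C$ consist of words of weight at least $(\frac12-\eta)n$. Then*

$$\delta(P(S))\le\frac{\omega(S)+4/\gamma}{(1-24\eta/\gamma)\operatorname{vol}T}\cdot\operatorname{vol}P(S).$$

PROOF. Let $X$ be the set of centres of a packing. Suppose that a point $p$ lies in $M$ of the sets $x+T$ $(x\in X)$. We show that

$$(1-24\eta/\gamma)M-4/\gamma\le\omega(S).$$

This suffices, since the upper density of $X$ times $\operatorname{vol}T$ is at most the largest such $M$.

Let $\sigma_1,\dots,\sigma_M$ be the corresponding words $\sigma(p-x)$. For $j\ne l$, let $c_{jl}\in S$ be given by (19). The identity $|v+c|=|v|-|c|+2|c\setminus v|$ gives

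$$|\sigma_j+\sigma_l+c_{jl}|\le|\sigma_j+\sigma_l|-\tfrac12n+3\eta n.\tag{20}$$

Each coordinate contributes at most $\frac12M^2$ to $\sum_{j,l}|\sigma_j+\sigma_l|$. So the sum of the left sides of (20), over all ordered pairs, is at most $(\frac12M+3\eta M^2)n$. Choose $i$ with

$$\sum_{l\ne i}|\sigma_i+\sigma_l+c_{il}|\le(\tfrac12+3\eta M)n.$$

Put $c_{ii}=0$, and let $J$ be the set of $l$ with $|\sigma_i+\sigma_l+c_{il}|\le\gamma n/8$. Then $|J|\ge(1-24\eta/\gamma)M-4/\gamma$.

Take distinct $j,l\in J$. The word $\sigma_j+\sigma_l$ is within distance $\gamma n/4$ of the codeword $c_{ij}+c_{il}$. Its weight is therefore at most $(\frac12+\eta+\gamma/4)n$. By (20), it is within distance $(\gamma/4+4\eta)n$ of $c_{jl}$. The two codewords thus have distance at most $(\gamma/2+4\eta)n<\gamma n$, and so

$$c_{ij}+c_{il}=c_{jl}\in S.$$

Hence the words $c_{il}$ $(l\in J)$ are distinct and form an $S$-clique. □

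When all weights in $S$ exceed $\frac12n$ by a margin, (19) gives a solution of the linear program (5).

**THEOREM 2.** *If all words of $S$ have weight at least $(\frac12+2\eta)n$, and $\operatorname{vol}T\ge\frac12$, then $\theta'(P(S))\le(2/\eta)\operatorname{vol}P(S)$.*

PROOF. Define

$$f(x)=\int_{T\cap(T+x)}\Big(2\eta+\frac1n\sum_{i=1}^n\operatorname{sgn}(y_i)\operatorname{sgn}(y_i-x_i)\Big)\,dy .$$

This is a positive combination of autocorrelations of bounded functions with bounded support. So $f$ is continuous, integrable and positive definite. Moreover,

$$f(0)=(1+2\eta)\operatorname{vol}T,\qquad\int f\ge2\eta(\operatorname{vol}T)^2.$$

Suppose $x$ is not interior to $2P(S)$. By (19), the signs of $y$ and $y-x$ differ in at least $(\frac12+\eta)n$ places, so the integrand is at most $0$. Thus $f$ is admissible in (5), and $f(0)/\int f\le2/\eta$. □

We now represent an arbitrary graph by a polytope.

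**THEOREM 3.** *For every finite graph $G$ there are an integer $n$ and distinct words $c_x\in\mathbb F_2^n$, one for each vertex $x$, such that the polytope*

$$B_G=P(\{c_x+c_y\mid x,y\text{ distinct and non-adjacent}\})$$

*satisfies $\alpha(G)\le\delta(B_G)/\operatorname{vol}B_G\le\alpha(G)+10$. For any graphs $G_1,\dots,G_k$,*

$$\delta(B_{G_1}\times\dots\times B_{G_k})\ge\alpha(G_1\cdot\ldots\cdot G_k)\prod_t\operatorname{vol}B_{G_t}.$$

PROOF. Let $V$ be the binary space with a basis vector $e_x$ for each vertex $x$. Let $\varphi:V\to\mathbb F_2^n$ list the values of all linear functionals on $V$, each repeated equally often. Every nonzero vector is mapped to a word of weight $\frac12n$. Put $c_x=\varphi(e_x)$, and let $S$ be the set defining $B_G$. Both lower bounds follow from (14).

Consider an $S$-clique. After translation it contains $0$. Its other elements then correspond to non-adjacent pairs of vertices, any two of which meet. These pairs form a star or a triangle. For a star, the centre and the leaves form an independent set of the same size as the clique. For a triangle, the clique has size 4 and $\alpha(G)\ge3$. So $\omega(S)\le\alpha(G)+1$.

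Apply theorem 1 with $\gamma=\frac12$. The numerator there is at most $\alpha(G)+9$. By (18), the denominator is as close to 1 as we wish if first $\eta$ is taken small and then $n$ large. □

This yields a counterpart of Rosenfeld's theorem. As for graphs, the second factor is made from the complement of the first.

**THEOREM 4.** *For every body $A$ and every $\varepsilon>0$ there is a symmetric convex polytope $B$, of dimension depending on $A$ and $\varepsilon$, with*

$$\delta(A\times B)\ge(1-\varepsilon)\delta(B).$$

*Consequently, $\delta(A\times B)=\delta(A)\delta(B)$ holds for all bodies $B$ if and only if $A$ tiles.*

PROOF. Let $A\subset\mathbb R^d$. Choose a positive integer $\ell$ with $6A\cap\ell\mathbb Z^d=\{0\}$, and let $q$ be a large integer. Let $G$ have vertex set $q^{-1}\mathbb Z^d/\ell\mathbb Z^d$. Two distinct classes are *non-adjacent* if they have representatives whose difference is interior to $2A$.

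Given an independent set, choose a representative $x_0$ of one of its classes, and represent the others in $x_0+2A$. A difference of two representatives lies in $4A$ and is congruent to a vector of $2A$. By the choice of $\ell$, it equals that vector. So the representatives form a set $Y$ with $Y-Y\subset2A$.

Let $Q$ be the cube of side $1/q$ centred at the origin. The difference set of $Y+Q$ is contained in $2(A+Q)$. The Brunn–Minkowski inequality $\operatorname{vol}(F-F)\ge2^d\operatorname{vol}F$, for compact $F$, now gives

$$\alpha(G)\le q^d\operatorname{vol}(A+Q).$$

Let $B=B_G\subset\mathbb R^n$, and consider the points

$$(x,\ \tfrac12c_{[x]}+z)\qquad(x\in q^{-1}\mathbb Z^d,\ z\in\mathbb Z^n),$$

where $[x]$ is the class of $x$. Take two of them whose first components $x,x'$ have their difference interior to $2A$. Either $x=x'$, or $[x]$ and $[x']$ are distinct and non-adjacent. In both cases (13) shows that the difference of the second components is not interior to $2B$.

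So these points are the centres of a packing of $A\times B$, with $q^d$ centres per unit volume. By theorem 3,

$$\frac{\delta(A\times B)}{\delta(B)}\ge\frac{q^d\operatorname{vol}A}{q^d\operatorname{vol}(A+Q)+10},$$

which tends to 1 as $q\to\infty$.

Thus the product law for all $B$ forces $\delta(A)=1$. The converse follows from (3). Finally, $\delta(A)=1$ holds exactly when $A$ tiles. Indeed, density 1 gives packings that leave arbitrarily little of arbitrarily large balls uncovered, and a limit of such packings is a tiling. □

Next we take the two factors equal. We need a rough estimate for cliques in random Cayley graphs (Green [8] has much sharper ones for uniformly random sets).

(21) Let $r\ge2$, and let $R\subset\mathbb F_2^r\setminus\{0\}$ be random with $\Pr(U\subset R)\le(2/3)^{|U|}$ for every set $U$. Then $\omega(R)\le(4r)^3$ with probability greater than $\frac12$.

For the proof, call a set *Sidon* if its two-element subsets have distinct sums. With $w=4r+1$, the expected number of Sidon $R$-cliques of size $w$ is at most

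$$2^{rw}(2/3)^{w(w-1)/2}=(8/9)^{rw}<\tfrac12.$$

If there is none, a maximal Sidon subset of any $R$-clique has at most $4r$ elements. Every element of the clique is a sum of three of these, with repetitions allowed. This proves (21).

**THEOREM 5.** *There is a $\rho>0$ such that, for all sufficiently large $n$, some symmetric convex polytope $A\subset\mathbb R^n$ satisfies*

$$\delta(A)\le2^{-\rho n}\qquad\text{and}\qquad\delta_L(A\times A)\ge n^{-3}\delta(A).$$

PROOF. Put $\gamma=\frac14$, $\eta=\gamma/48$ and $r=2\lfloor\eta^4n/512\rfloor$. Let $V=\mathbb F_4^{r/2}$, and let $\zeta\in\mathbb F_4$ have order 3. The nonzero vectors fall into triples $\{z,\zeta z,\zeta^2z\}$. Form $R$ by omitting one element from each triple, uniformly and independently. By (21) we can fix $R$ with $\omega(R)\le(4r)^3$. For every $z\ne0$, at least one of $z$ and $\zeta z$ lies in $R$.

Take a uniformly random $\mathbb F_2$-linear map $\varphi:V\to\mathbb F_2^n$. By (11), the probability that some nonzero vector has an image of weight outside $[(\frac12-\eta)n,(\frac12+\eta)n]$ is at most $2^{r+1}e^{-2\eta^2n}<1$. Fix a map for which this does not happen, and put $A=P(\varphi(R))$.

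By (18), $\operatorname{vol}T\ge\frac12$. So theorem 1 gives, for large $n$,

$$\delta(A)\le4(64r^3+16)\operatorname{vol}A\le n^3\operatorname{vol}A.$$

Applying (14) to the linear space $\{(\varphi(z),\varphi(\zeta z))\mid z\in V\}$, and then (16), we get

$$\delta_L(A\times A)\ge2^r(\operatorname{vol}A)^2\ge\operatorname{vol}A\ge n^{-3}\delta(A).$$

By (3), also $2^r(\operatorname{vol}A)^2\le\delta(A)\le n^3\operatorname{vol}A$. Hence $\operatorname{vol}A\le n^32^{-r}$ and $\delta(A)\le n^62^{-r}$. □

Since $\delta_L\le\delta$, the product law fails by an exponential factor for lattice packings as well.

We turn to higher powers. For a set $R$ of nonzero vectors in a binary space, let $\overline R$ be the set of the remaining nonzero vectors. For two such sets, possibly in different spaces, put

$$R*R'=\{(z,z')\mid z\in R\}\cup\{(0,z')\mid z'\in R'\}.\tag{22}$$

Then $\overline{R*R'}=\overline R*\overline{R'}$. Grouping the elements of a clique by their first components shows that $\omega(R*R')\le\omega(R)\omega(R')$.

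Let $W=\mathbb F_2^a$ and $D\subset W\setminus\{0\}$. Define a subset of $W\times W$ by

$$R(D)=\{(z,z')\mid z\in D,\ z'\notin D\}\cup\{(0,z')\mid z'\in\overline D\}.\tag{23}$$

It is contained in $D*\overline D$. The linear map $\pi(z,z')=z+z'$ vanishes nowhere on it. Furthermore,

(24) if $z_0,\dots,z_k\in W$ are not all zero, and $z_0=z_k=0$, then $(z_{t-1},z_t)\in R(D)$ for some $t$.

Indeed, if some term lies in $D$, take the last such term and its successor. Otherwise take the first nonzero term and its pred, which is zero.

Let $\varphi:W\times W\to\mathbb F_2^n$ be linear and nonzero on $R(D)$, and let $A=P(\varphi(R(D)))$. Apply (14) to the tuples $(\varphi(z_{t-1},z_t))_{t=1}^k$ with $z_0=z_k=0$. By (24), we obtain for all $k\ge1$

$$\delta_L(A^k)\ge2^{-a}(2^a\operatorname{vol}A)^k,\qquad\text{and so}\qquad 1\ge\Theta(A)\ge2^a\operatorname{vol}A.\tag{25}$$

We therefore want $\operatorname{vol}A$ close to $2^{-a}$, whereas (16) gives only $4^{-a}$. To achieve this we let most coordinates of $\varphi(v)$ depend only on $\pi(v)$. The next theorem shows that the remaining coordinates cost little volume.

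**THEOREM 6.** *Let $a\ge1$, $0<\tau\le10^{-7}$, and $n=n_0+n_1\ge256a$ with $1\le n_1\le\tau n$. Let $C_0\subset\mathbb F_2^{n_0}$ be a linear code of dimension $a$ whose nonzero weights are at least $n/4$. If $S\subset(C_0\setminus\{0\})\times\mathbb F_2^{n_1}$ and $|S|\le4^a$, then*

$$2^a\operatorname{vol}P(S)\ge(1-2^{-a})^2\exp(-10^4a\sqrt\tau).$$

PROOF. We use (15). Put $h=3\sqrt{a\tau n}$. By (11), the last $n_1$ coordinates contribute at least $-h$ to all the sums in (15), except with probability at most $4^ae^{-9a/2}\le2^{-a}$. By independence, it suffices to show that

$$p:=\Pr\Big(\sum_{i\in c}t_i\ge h\text{ for all }c\in C_0\setminus\{0\}\Big)\ge2^{-a}(1-2^{-a})\exp(-10^4a\sqrt\tau).$$

Write $t_i=\psi(g_i)$, where $g$ is a standard Gaussian vector in $\mathbb R^{n_0}$, $\psi=2\Phi-1$, and $\Phi$ is the normal distribution function. Let $E$ be the set of $g$ such that $\sum_{i\in c}\psi(g_i)\ge0$ for all $c\in C_0$, and at most $n/8$ coordinates have $|g_i|>2$. As $\Pr(|g_i|>2)<\frac1{16}$, formulas (11), (15) and (16) give

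$$\Pr(E)\ge2^{-a}-e^{-n/128}\ge2^{-a}(1-2^{-a})\ge e^{-2a}.$$

Let $w\in\mathbb R^{n_0}$ have all coordinates equal to $1000h/n$, which is at most 1. The function $\psi$ is increasing, with derivative greater than $0.008$ on $[-3,3]$. If $g\in E$, each nonzero $c\in C_0$ contains at least $n/8$ coordinates with $|g_i|\le2$. So adding $w$ to $g$ increases $\sum_{i\in c}\psi(g_i)$ by at least $h$. Hence $p\ge\Pr(E+w)$.

For every $u>0$, Jensen's inequality gives

$$\exp\big(u\,\mathbb E[\langle g,w\rangle\mid E]\big)\le\frac{\mathbb Ee^{u\langle g,w\rangle}}{\Pr(E)}\le\exp(\tfrac12u^2\|w\|^2+2a).$$

Optimizing over $u$, we find $\mathbb E[\langle g,w\rangle\mid E]\le2\sqrt a\,\|w\|$. By Jensen's inequality again,

$$\Pr(E+w)=\mathbb E\big[1_E\,e^{-\langle g,w\rangle-\|w\|^2/2}\big]\ge\Pr(E)\exp\big(-2\sqrt a\,\|w\|-\tfrac12\|w\|^2\big).$$

Since $\|w\|\le3000\sqrt{a\tau}$ and $\tau\le10^{-7}$, the last exponent is at least $-10^4a\sqrt\tau$. □

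**THEOREM 7.** *For every $\varepsilon>0$ there is a $\rho>0$ such that, for all sufficiently large $n$, some symmetric convex polytope $A\subset\mathbb R^n$ satisfies*

$$\delta(A)\le2^{-\rho n}\qquad\text{and}\qquad\delta_L(A^k)\ge\delta(A)^{1+\varepsilon k}\quad\text{for all }k\ge1.$$

*In particular, $\Theta(A)\ge\delta(A)^\varepsilon$.*

PROOF. Fix $0<\tau\le10^{-7}$ with $10^4\sqrt\tau\le\varepsilon/4$, and put

$$\gamma=\tau/4,\qquad\eta=\gamma/48,\qquad a=\lfloor\eta^4n/512\rfloor,\qquad n_1=\lfloor\tau n\rfloor,\qquad n_0=n-n_1.$$

Apply (21) to a uniformly random subset of $W\setminus\{0\}$ and to its complement. This gives a set $D$ with $\omega(D),\omega(\overline D)\le(4a)^3$. So $\omega(R(D))\le(4a)^6$.

Take uniformly random linear maps $\varphi_0:W\to\mathbb F_2^{n_0}$ and $\varphi_1:W\times W\to\mathbb F_2^{n_1}$. We require that each $\varphi_i$ sends every nonzero vector to a word of weight within $\frac12\eta n$ of $\frac12n_i$. By (11), this fails with probability at most $4^{a+1}e^{-\eta^2n/2}<1$. Fix such maps, and put

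$$\varphi(v)=(\varphi_0(\pi(v)),\varphi_1(v)),\qquad S=\varphi(R(D)),\qquad A=P(S).$$

For large $n$, every $v\ne0$ has $\gamma n\le|\varphi(v)|\le(\frac12+\eta)n$. For $v\in R(D)$ we have $\pi(v)\ne0$, and so $|\varphi(v)|\ge(\frac12-\eta)n$. By (18), $\operatorname{vol}T\ge\frac12$. By (25), $\operatorname{vol}A\le2^{-a}$. Theorem 1 now gives

$$\delta(A)\le4\big((4a)^6+4/\gamma\big)2^{-a}=2^{-(1-o(1))a}.$$

By theorem 6, $2^a\operatorname{vol}A\ge\frac14e^{-\varepsilon a/4}\ge2^{-\varepsilon a/2}$ for large $n$. So (25) gives

$$\delta_L(A^k)\ge2^{-a(1+\varepsilon k/2)}.$$

For all $k\ge1$ we have $(1+\varepsilon k/2)/(1+\varepsilon k)\le(1+\varepsilon/2)/(1+\varepsilon)<1$. The theorem follows. □

In the last step we replace the random set $D$ by an explicit one, so that Delsarte's bound itself proves the density to be small. For $\kappa>1$, a *$\kappa$-test* for $R$ is a random linear functional $\xi$ such that

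$$\mathbb E(-1)^{\xi(v)}\le-\frac1{\kappa-1}\qquad\text{for all }v\in R.\tag{26}$$

Tests can be composed:

(27) if $R$ has a $\kappa$-test $\xi$ and $R'$ has a $\kappa'$-test $\xi'$, then $R*R'$ has a $\kappa\kappa'$-test.

To see this, put $p=(\kappa-1)/(\kappa\kappa'-1)$. With probability $p$ use the functional $(z,z')\mapsto\xi(z)$. Otherwise use $(z,z')\mapsto u(z)+\xi'(z')$, where $u$ is an independent, uniformly random functional. For $z\in R$ the expectation in (26) is at most $-p/(\kappa-1)$. For $z=0$ and $z'\in R'$ it is at most $p-(1-p)/(\kappa'-1)$. Both numbers equal $-1/(\kappa\kappa'-1)$.

Let $D_1\subset\mathbb F_2^6$ be the set of words of weight at least 4. These are the sums of distinct non-adjacent vertices in Best's graph. A uniformly random coordinate is a 4-test for $D_1$.

For $\overline{D_1}$, take the inner product with the all-one word with probability $\frac1{11}$, and otherwise with a uniformly random word of weight 3. At words of weights $1,2,3$, the first choice has signs $-1,1,-1$, and the second has expected signs $0,-\frac15,0$. The mixture has expectation $-\frac1{11}$ in each case, so it is a 12-test.

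Define $D_{j+1}=D_1*D_j$. By (27), $D_j$ has a $4^j$-test and $\overline{D_j}$ has a $12^j$-test. Since $R(D_j)\subset D_j*\overline{D_j}$,

(28) $R(D_j)$ has a $48^j$-test, whereas $|W|=64^j$.

For graphs this has the following consequence.

**THEOREM 8.** *For each $j\ge1$ there is a graph $G$ that can be covered by $64^j$ cliques and satisfies $\theta'(G)\le48^j$ and $\Theta(G)=\theta(G)=64^j$.*

PROOF. Let $W=\mathbb F_2^{6j}$. Join distinct $v,v'\in W\times W$ when $v+v'\notin R(D_j)$. The $64^j$ fibres of $\pi$ are cliques, and $\alpha(G^k)\ge64^{j(k-1)}$ by (24). This proves the equalities.

Let $\xi$ be the test of (28), with $\kappa=48^j$. The matrix $F$ with entries $\mathbb E(-1)^{\xi(v+v')}$ is positive semidefinite. So $\kappa I-(\kappa-1)F$ has largest eigenvalue at most $\kappa$. By (26) it is admissible in (2). □

**THEOREM 9.** *For every $\varepsilon>0$ there is a symmetric convex polytope $A$, of dimension depending on $\varepsilon$, such that*

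$$\delta(A)\le\theta'(A)<\varepsilon\qquad\text{and}\qquad1-\varepsilon<\Theta(A)\le\theta(A)\le1.$$

*The lower bound on $\Theta(A)$ is obtained from lattice packings of the powers of $A$.*

PROOF. Let $j$ be large, and put

$$a=6j,\qquad\kappa=48^j,\qquad\tau=a^{-4},\qquad\eta=\tau/(8\kappa).$$

Let $n$ be a multiple of $a^4$, and let $n_1=\tau n$ and $n_0=n-n_1$. Take a uniformly random linear map $\varphi_0:W\to\mathbb F_2^{n_0}$. Let the coordinates of $\varphi_1:W\times W\to\mathbb F_2^{n_1}$ be independent copies of the test in (28). As before, put

$$\varphi(v)=(\varphi_0(\pi(v)),\varphi_1(v)),\qquad S=\varphi(R(D_j)),\qquad A=P(S).$$

For $v\in R(D_j)$, the expected weight of $\varphi(v)$ is at least

$$\tfrac12n_0+\Big(\frac12+\frac1{2\kappa}\Big)n_1=(\tfrac12+4\eta)n.$$

Keep $j$ fixed and take $n$ large. By (11) we can choose the maps so that $|\varphi(v)|\ge(\frac12+2\eta)n$ for all $v\in R(D_j)$, and $|\varphi_0(z)|\ge n/4$ for all $z\ne0$. By (18) we may also assume that $\operatorname{vol}T\ge\frac12$.

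Theorem 2 and (25) give

$$\theta'(A)\le\frac2\eta\,2^{-a}=16(6j)^4\Big(\frac34\Big)^j.$$

Theorem 6 and (25) give

$$\Theta(A)\ge(1-2^{-a})^2\exp(-10^4/a).$$

As $j\to\infty$, the first bound tends to 0 and the second to 1. The other inequalities are those of (6). □

The dimensions in these constructions are large, and no attempt has been made to optimize the constants. Theorem 4 applies to the circular disc, but the second factor it produces has high dimension. We do not know whether the disc itself has $\Theta>\delta$. Nor do we know whether a body that does not tile can have capacity exactly 1.
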